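# The Time Scale Threshold for Robust Bursting in Excitatory Networks of Integrate and Fire Neurons with Slow Synapses and Slow Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

From a planar mean field system, Nicola and Campbell predicted that an excitatory network cannot burst if its adaptation time constant $\tau_w$ is shorter than its synaptic time constant $\tau_s$. We prove a sharp form of this prediction for the spiking network itself. We assume that adaptation is purely spike triggered, that conductances lie in a range where they increase the firing rate, and that the ratio $\varepsilon$ of the membrane time to $\tau_s$ is small, with $\tau_w/\tau_s$ fixed.

If $\tau_w\le\tau_s$, then for any wiring the long time oscillation amplitude of each synaptic variable, averaged over the applied current, is $O(\varepsilon^{2/3})$. For reversible wiring, which includes all-to-all coupling, the oscillation averaged over time and over neurons tends to zero with $\varepsilon$ at every current. If $\tau_w>\tau_s$, every strongly connected network of identical neurons with equal total input weights bursts forever, for an open set of couplings, currents and initial states, once $\varepsilon$ is small. The constants do not depend on the number of neurons. In the last result they depend on the wiring only through its mixing time.

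## 1 Introduction

Two-dimensional integrate and fire neurons, such as the Izhikevich and adaptive exponential models, combine a spiking voltage with an adaptation current [15]. When such neurons excite one another, the population can alternate between firing and quiescence, even if an isolated neuron fires regularly [17]. A basic problem is to decide which networks can burst in this way.

Nicola and Campbell approached this problem through a planar mean field system for homogeneous, all-to-all networks [10, 11]. They found that its bifurcations are organized by a non-smooth codimension 3 point at $\tau_w=\tau_s$. From this they predicted that bursting requires adaptation to be slower than the synapses. Their example was a network with slow NMDA synapses.

Three things separate this prediction from a theorem about networks. First, it rests on the absence of a Hopf bifurcation, which is local information. Second, the mean field system uses a moment closure and a quasi-static firing rate. The averaging that underlies such a rate [6] degenerates on the switching manifold, which every burst must cross, and the rate equations can lose uniqueness there [16]. Third, a planar system says nothing about other wirings, and each adapting neuron adds a negative feedback loop that might sustain an oscillation.

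Here we show that, for slow synapses and slow spike triggered adaptation, $\tau_w=\tau_s$ is the exact threshold for robust bursting in the spiking network. Section 2 gives a spike count estimate that remains valid across the switching manifold. Section 3 treats $\tau_w\le\tau_s$, under a hypothesis (E) that keeps the synapses excitatory. It rules out bursting for arbitrary wiring outside a small set of currents (Theorem 1), and for reversible wiring at every current in a time averaged sense (Theorem 2). Sections 4 and 5 treat $\tau_w>\tau_s$. They construct bursting on every strongly connected wiring with equal total input weights, for currents just above rheobase and couplings just above a critical value (Theorem 3). The threshold statement is Corollary 4.

## 2 The Mean Field System

### 2.1 The Full Network

We use the network of [11] without subthreshold adaptation, which is the case described by the mean field equations of that paper. We allow arbitrary excitatory wiring and unequal currents. Time is measured in units of $\tau_s$, and $\tau=\tau_w/\tau_s$. For $i=1,\dots,N$,

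$$\varepsilon v_i'=G(v_i,x_i,y_i),\qquad G(v,x,y)=F(v)+x(e_r-v)+y, \tag{1}$$

$$s_i'=-s_i+\rho_i,\qquad \tau w_i'=-w_i+\rho_i, \tag{2}$$

$$x_i=\sum_j g_{ij}s_j,\qquad y_i=I_i+\lambda-\eta w_i. \tag{3}$$

When $v_i$ reaches $v_{peak}$ the neuron spikes and $v_i$ is reset to $v_{reset}$. The measure $\rho_i$ has an atom of mass $\varepsilon$ at each spike, and solutions are right continuous. The common applied current is $\lambda$, the adaptation strength is $\eta>0$, and the weights satisfy $g_{ij}\ge0$ and $\sum_jg_{ij}\le g$.

We assume that $F\in C^2$, that $F''>0$, and that $F$ is minimal at a point $v_0$ with
$$v_{reset}<v_0<\min(v_{peak},e_r).$$
Currents are measured from rheobase, so $F(v_0)=0$. We put $a=e_r-v_0$. The currents lie in a fixed bounded interval. Initially $v_i\in[v_{reset},v_{peak})$ and $s_i,w_i\in[0,S]$.

Fix $X$ with $0<X<F'(v_{peak})$. In the proofs we replace $x_i$ by $\min(x_i,X)$. We will show that $x_i<X$ in each theorem, so the theorems concern the unmodified network. Positive constants $c,C$ may depend on the neuron parameters and on the fixed bounds. They do not depend on $\varepsilon\le1$, on $N$, or on the individual $g_{ij}$ and $I_i$.

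Since $G$ is bounded above on $[v_{reset},v_{peak}]$, consecutive spikes of a neuron are at least $c\varepsilon$ apart. Hence solutions are global, $s_i$ and $w_i$ are bounded, and

$$|f(t)-f(t')|\le C(|t-t'|+\varepsilon)\qquad\text{for } f=s_i,w_i,x_i,y_i. \tag{4}$$

As $F(v)\to\infty$ when $v\to-\infty$, we also have $v_i\ge v_-$ for a constant $v_-<v_{reset}$.

### 2.2 The Mean Field System

For $0\le x\le X$, the function $G(\cdot,x,y)$ is minimal at $v^*(x)=(F')^{-1}(x)\in[v_0,v_{peak})$. Its minimum is
$$H(x,y)=y+h(x),\qquad h(0)=0,\qquad h'(x)=e_r-v^*(x).$$
Thus $h$ is concave and $h'(0)=a$. The switching manifold is $H=0$. The firing rate is $R=0$ for $H\le0$, and
$$R(x,y)=\Big[\int_{v_{reset}}^{v_{peak}}\frac{dv}{G(v,x,y)}\Big]^{-1}\qquad\text{for }H>0.$$

On $[v_-,v_{peak}]$ we have $c(v-v^*)^2\le G-H\le C(v-v^*)^2$. For bounded $H>0$, the integrals of $G^{-1}$ and $G^{-2}$ are therefore comparable to $H^{-1/2}$ and $H^{-3/2}$, and $\int|v-v^*|G^{-2}dv\le C/H$. It follows that

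$$c\sqrt H\le R\le C\sqrt H,\qquad 0<R_y=R^2\!\int G^{-2}dv\le \frac C{\sqrt H}, \tag{5}$$

$$R_x=AR_y,\qquad A=\frac{\int(e_r-v)G^{-2}dv}{\int G^{-2}dv},\qquad |A-a|\le C(x+\sqrt H). \tag{6}$$

For points $p,q$ in a bounded subset of $[0,X]\times\mathbb R$, these bounds give

$$|R(p)-R(q)|\le C\min\Big\{|p-q|^{1/2},\ \frac{|p-q|}{|H(q)|^{1/2}}\Big\}. \tag{7}$$

Indeed, if $|p-q|\le c|H(q)|$, then $H$ keeps its sign and order of magnitude between $p$ and $q$, and the mean value theorem applies. Otherwise both rates are at most $C|p-q|^{1/2}$.

The mean field system is

$$s_i'=-s_i+R(x_i,y_i),\qquad \tau w_i'=-w_i+R(x_i,y_i), \tag{8}$$

together with (3). For equal currents and equal row sums, its synchronous solutions obey the planar system of [11], with the full firing rate. Global solutions exist by Peano's theorem. We will not need uniqueness.

### 2.3 Counting Spikes Across the Switching Manifold

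We now compare the spikes of one neuron with its rate, omitting the index $i$. Put $\ell=\varepsilon^{2/3}$ and $\delta_0=C_0\ell$. For $C_0$ large the following hold.

(i) Over any time interval of length $\ell$, the value $G(v,x(t),y(t))$ changes by at most $\delta_0$, uniformly for $v\in[v_-,v_{peak}]$. This follows from (4).

(ii) A neuron with frozen inputs and $H\ge\delta_0$ travels from $v_-$ to $v_{peak}$ in time at most $C\varepsilon/\sqrt{\delta_0}<\ell$. In particular, its rate exceeds $\varepsilon/\ell$.

(iii) Between two consecutive spikes there is a time at which $H(x(t),y(t))\ge-\delta_0$.

To prove (iii), let $z(t)=v^*\big(\varepsilon^{-1}\int_t^{t+\varepsilon}x\big)$. By (4), $|z'|\le C$ and $G(z,x,y)\le H+C\varepsilon$. If $H<-\delta_0$ throughout, then $\varepsilon z'>G(z,x,y)$. The voltage starts below $z$, so it stays below $z<v_{peak}$ and cannot spike.

Set $\delta=3\delta_0$. Let $J$ be the interval between two consecutive spikes. We claim that
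$$\int_JR(x,y+\delta)\,dt\ge\varepsilon.$$
If $|J|\le\ell$, fix $t\in J$ and compare with the neuron whose inputs are frozen at $(x(t),y(t)+\delta)$. By (i) it reaches $v_{peak}$ within time $|J|$, so $R(x(t),y(t)+\delta)\ge\varepsilon/|J|$. If $|J|>\ell$, then (iii) and (i) give a subinterval of length $\ell$ on which $H+\delta\ge\delta_0$. The claim then follows from (ii).

Next let $J$ be a maximal open interval without spikes. We claim that
$$\int_JR(x,y-\delta)\,dt\le\varepsilon.$$
If $|J|>\ell$ the integrand vanishes, since otherwise (i) and (ii) would force a spike in $J$. If $|J|\le\ell$, note that $v\ge v_{reset}$ at the start of $J$. Comparison with frozen inputs then gives $R(x(t),y(t)-\delta)\le\varepsilon/|J|$ for each $t\in J$.

An interval with $n$ spikes contains at least $n-1$ intervals of the first kind and meets at most $n+1$ of the second. We have proved the following.

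**Lemma 1.** *With $\delta=C\varepsilon^{2/3}$, for every neuron and every bounded time interval $J$,*
$$\int_JR(x_i,y_i-\delta)\,dt-\varepsilon\le\rho_i(J)\le\int_JR(x_i,y_i+\delta)\,dt+\varepsilon.$$

Let $\bar s_i,\bar w_i$ be the averages of $s_i,w_i$ over $[t,t+\ell]$, and define $\bar x_i,\bar y_i$ from them by (3). These differ from the original variables by $O(\ell)$. With $r_i(t)=\rho_i((t,t+\ell])/\ell$, Lemma 1 and (7) give

$$\bar s_i'=-\bar s_i+r_i,\qquad \tau\bar w_i'=-\bar w_i+r_i,\qquad |r_i-R(\bar x_i,\bar y_i)|\le C\varepsilon^{1/3}. \tag{9}$$

## 3 Analytical Results for Fast Adaptation ($\tau_w\le\tau_s$)

If $e_r<v_{peak}$, a large conductance lowers the firing rate. We exclude this shunting regime by the following hypothesis.

**(E)** *There are $a_0>0$ and $Y$ such that $A\ge a_0$ whenever $0\le x\le X$, $y\le Y$ and $H>0$. Moreover,*
$$gS<X,\qquad R(gS,Y-\eta S)\le S,\qquad 0\le s_i(0)\le w_i(0)\le S.$$
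*The current $\lambda$ ranges over a compact interval $\Lambda$, and all the $I_i+\lambda$ lie in a fixed compact subset of $(-\infty,Y)$.*

The condition on $A$ says that the synapses are excitatory for conductances up to $X$. The other conditions keep the network in that range.

For the Izhikevich model, the weight $G^{-2}$ is symmetric and decreasing about $v^*$. Hence $A\ge e_r-\max\{v^*(X),(v_{reset}+v_{peak})/2\}$. For the neuron in Table 1 of [11], the condition on $A$ thus holds for all $X<1.38$ and all $Y$.

Throughout this section we assume $\tau\le1$ and (E). With $D=\max_{[v_{reset},v_{peak}]}|e_r-v|$ and any $d\ge0$,

$$R(x,y)\le R(\tilde x,\tilde y)\qquad\text{if}\quad x\le\tilde x+d,\quad y+Dd\le\tilde y,\quad y\le Y. \tag{10}$$

For $x\le\tilde x$ this is monotonicity of $R$. For $x>\tilde x$ it follows by comparing the two functions $G$ pointwise.

### 3.1 An Order Preserved by the Network

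Adaptation is a negative feedback, so (8) does not preserve the usual order on $(s,w)$. However, the spikes cancel from $s_i-\tau w_i$:

$$\tau(s_i-\tau w_i)'=-(s_i-\tau w_i)+(1-\tau)s_i. \tag{11}$$

The last coefficient is nonnegative exactly when $\tau_w\le\tau_s$. We use this to obtain a comparison principle that tolerates errors for all time.

Call nonnegative right continuous functions $(s_i,w_i)$ a *$\kappa$-subsolution at $\lambda$* if
$$s_i'=-s_i+\rho_i+p_i,\qquad \tau w_i'=-w_i+\rho_i+q_i,\qquad |p_i|,|q_i|\le\kappa,$$
where the $\rho_i$ are measures with $\rho_i(J)\le\int_JR(x_i,y_i)\,dt+\kappa$ for all bounded intervals $J$. For a *$\kappa$-supersolution* we require $\rho_i(J)\ge\int_JR(x_i,y_i)\,dt-\kappa$ instead.

Let $\kappa>0$ and $\beta=7\kappa/\tau$. Take a $\kappa$-subsolution $(s,w)$ at $\lambda$, with $I_i+\lambda\le Y$, and a $\kappa$-supersolution $(\tilde s,\tilde w)$ at $\tilde\lambda\ge\lambda+Dg\beta$. Put
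$$\sigma_i=s_i-\tilde s_i,\qquad u_i=\sigma_i-\tau(w_i-\tilde w_i),$$
and suppose that $\sigma_i,u_i\le\kappa$ for all $i$ at time $t_0$.

Suppose that $T>t_0$ is the first time at which some $\sigma_i\ge\beta$. Before $T$,
$$\tau u_i'\le-u_i+(1-\tau)\beta+4\kappa=-u_i+\beta-3\kappa,$$
so $u_i\le\beta-3\kappa$.

Let $t_1=\sup\{t<T:\sigma_i(t)\le\beta-3\kappa\}$. On $(t_1,T)$ we have $\sigma_i\ge u_i$, that is, $w_i\ge\tilde w_i$. We also have $x_i\le\tilde x_i+g\beta$. By (10), $R(x_i,y_i)\le R(\tilde x_i,\tilde y_i)$ on this interval.

The remaining part of $\sigma_i'$ is $-\sigma_i+p_i-\tilde p_i$, which is negative because $\sigma_i>\beta-3\kappa\ge4\kappa$. Thus $\sigma_i$ increases by at most $2\kappa$ between $t_1$ and $T$, whether or not the endpoint jumps are included. Either $\sigma_i(t_1)$ or $\sigma_i(t_1-)$ is at most $\beta-3\kappa$. Hence $\sigma_i(T)\le\beta-\kappa$, a contradiction. In summary:

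**Lemma 2.** *Assume $\tau\le1$ and (E). Consider a $\kappa$-subsolution at $\lambda$, with $I_i+\lambda\le Y$, and a $\kappa$-supersolution at $\tilde\lambda\ge\lambda+7Dg\kappa/\tau$. If all $\sigma_i,u_i\le\kappa$ at some time, then all $\sigma_i,u_i\le7\kappa/\tau$ at all later times.*

### 3.2 Convergence to Equilibria for Arbitrary Wiring

Fix $s(0)$ and $w(0)$. For each $\lambda$ in a small neighbourhood of $\Lambda$, choose any solution $(s^\lambda,w^\lambda)$ of (8) with these data. Letting $\kappa\to0$ in Lemma 2 shows that $s_i^\lambda(t)$ and $s_i^\lambda(t)-\tau w_i^\lambda(t)$ are nondecreasing in $\lambda$.

By (E), the constant state $\tilde s_i=\tilde w_i=S$ is a supersolution. Relative to it, $\sigma_i(0)\le0$ and $u_i(0)\le(1-\tau)\sigma_i(0)\le0$. Hence $s_i^\lambda\le S$.

By Lemma 1, the spiking network at current $\lambda$ is an $\varepsilon$-subsolution at $\lambda+\delta$ and an $\varepsilon$-supersolution at $\lambda-\delta$. With $\delta'=C\varepsilon^{2/3}$, Lemma 2 gives

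$$s_i^{\lambda-\delta'}(t)-C\varepsilon\le s_i(t)\le s_i^{\lambda+\delta'}(t)+C\varepsilon\qquad\text{for all }t\ge0. \tag{12}$$

In particular $x_i\le g(S+C\varepsilon)<X$ for small $\varepsilon$.

It remains to show that the mean field solutions settle. The function $t\mapsto(s^\lambda,w^\lambda)(\theta t)$ has the same initial data as $(s^\lambda,w^\lambda)$. It is both a subsolution and a supersolution at $\lambda$, with error $C|\theta-1|$. For small $\kappa$, Lemma 2 therefore gives

$$s_i^{\lambda-C\kappa}(t)-C\kappa\le s_i^\lambda(t')\le s_i^{\lambda+C\kappa}(t)+C\kappa\qquad\text{if }|t'-t|\le\kappa t. \tag{13}$$

By Helly's selection theorem there are times $t_n\to\infty$ such that $s_i^\lambda(t_n)\to e_i(\lambda)$ for all $i$ and $\lambda$. Each $e_i$ is nondecreasing, with values in $[0,S]$. Call $\lambda$ *regular* if every $e_i$ is continuous there. All but countably many $\lambda$ are regular.

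At a regular $\lambda$, (13) shows that $s^\lambda(t_n+\cdot)\to e(\lambda)$ locally uniformly on $\mathbb R$. By (11), $w^\lambda(t_n+\cdot)$ has the same limit. Thus $s=w=e(\lambda)$ is an equilibrium of (8).

Now take $\lambda_1<\lambda$ and compare the solution at $\lambda_1$ with this equilibrium. By monotonicity in the current, for any $\kappa>0$ we have $\sigma_i,u_i\le\kappa$ at $t_n$ when $n$ is large. Lemma 2 gives $\limsup_t s_i^{\lambda_1}(t)\le e_i(\lambda)$. In the same way, $\liminf_t s_i^{\lambda_2}(t)\ge e_i(\lambda)$ for $\lambda_2>\lambda$. Since regular values are dense, for every $\lambda$ we obtain

$$e_i(\lambda-)\le\liminf_{t\to\infty}s_i^\lambda(t)\le\limsup_{t\to\infty}s_i^\lambda(t)\le e_i(\lambda+). \tag{14}$$

Finally, a nondecreasing function $f$ with values in $[0,S]$ satisfies
$$\int_\Lambda[f(\lambda+d)-f(\lambda-d)]\,d\lambda\le2Sd.$$
We apply this to $f=e_i$, using (12) and (14). We also apply it to $f(\lambda)=s_i^\lambda(t)$, using (12) and (13) with $\kappa=T/t$. This gives the two estimates below, the second being trivial unless $T/t$ is small. We write $\operatorname{osc}$ for supremum minus infimum, and integrals over $\Lambda$ are upper integrals.

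**Theorem 1.** *Assume $\tau_w\le\tau_s$ and (E). Let the wiring be arbitrary, and let $s(0),w(0)$ be independent of $\lambda$. For all but countably many $\lambda\in\Lambda$, the mean field solution converges to an equilibrium $s=w=e(\lambda)$. For $\varepsilon\le\varepsilon_0$ and any initial voltages, the spiking network satisfies (12). Moreover, for every neuron $i$ and all $t,T>0$,*
$$\int_\Lambda\limsup_{t'\to\infty}|s_i(t')-e_i(\lambda)|\,d\lambda\le C\varepsilon^{2/3},\qquad \int_\Lambda\operatorname*{osc}_{[t,t+T]}s_i\,d\lambda\le C\Big(\varepsilon^{2/3}+\frac Tt\Big).$$
*The constants $C$ and $\varepsilon_0$ do not depend on $N$ or on the wiring.*

### 3.3 An Energy for Reversible Wiring

Theorem 1 leaves a small set of exceptional currents. We now give an estimate with no exceptions when the wiring is *reversible*. This means that $\pi_ig_{ij}=\pi_jg_{ji}$ for some $\pi_i>0$ with $\sum_i\pi_i=1$. All-to-all networks are reversible, as are undirected weighted graphs with or without row normalization.

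Extend $R$ to all real $x$ by $R(x,y)=R(\hat x,y+x-\hat x)$, where $\hat x$ is the point of $[0,X]$ nearest to $x$. The extension is still $\tfrac12$-Hölder on bounded sets. For $y\le Y$ it vanishes for large negative $x$ and tends to infinity with $x$. Wherever it is positive, $R_x\ge\min(a_0,1)R_y>0$. Hence
$$\Xi(q,y)=\max\{x:R(x,y)=q\},\qquad q\ge0,\quad y\le Y,$$
is continuous, and it is nonincreasing and Lipschitz in $y$. It is the conductance needed to fire at rate $q$.

Define $m_i$ by $\tau m_i'=\bar s_i-m_i$ and $m_i(0)=\bar s_i(0)$. Put
$$W(s,m)=\max\{0,\ (s-(1-\tau)m)/\tau\}.$$
By (11), $\bar s_i-\tau\bar w_i-(1-\tau)m_i$ is a bounded multiple of $e^{-t/\tau}$. Therefore

$$|\bar w_i-W(\bar s_i,m_i)|\le Ce^{-t/\tau}. \tag{15}$$

Now set
$$\xi_i(s,m)=\Xi\big(s,\,I_i+\lambda-\eta W(s,m)\big),\qquad P_i(s,m)=\int_0^m\xi_i(q,q)\,dq+\int_m^s\xi_i(q,m)\,dq.$$
Because $\tau\le1$, the function $\xi_i$ is nonincreasing in $m$. We have $\partial_sP_i=\xi_i$, and
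$$P_i(s,\tilde m)-P_i(s,m)=\int_m^{\tilde m}[\xi_i(q,q)-\xi_i(q,\tilde m)]\,dq+\int_m^s[\xi_i(q,\tilde m)-\xi_i(q,m)]\,dq.$$
The first integral is $O(|\tilde m-m|^2)$. The second is nonpositive when $(\tilde m-m)(s-m)\ge0$. Since $m_i$ moves toward $\bar s_i$, the Lipschitz function $t\mapsto P_i(\bar s_i,m_i)$ has derivative at most $\xi_i\bar s_i'$ almost everywhere.

The energy
$$\mathcal E=\sum_i\pi_iP_i(\bar s_i,m_i)-\frac12\sum_{i,j}\pi_ig_{ij}\bar s_i\bar s_j$$
satisfies $|\mathcal E|\le C$. By reversibility,
$$\mathcal E'\le-\sum_i\pi_i(\bar x_i-\xi_i)\bar s_i'.$$

Write $\tilde y_i=I_i+\lambda-\eta W(\bar s_i,m_i)$ and
$$p_i=R(\bar x_i,\tilde y_i)-R(\xi_i,\tilde y_i)=R(\bar x_i,\tilde y_i)-\bar s_i.$$
Monotonicity and Hölder continuity of $R$ give $(\bar x_i-\xi_i)p_i\ge c|p_i|^3$. By (9) and (15), $|\bar s_i'-p_i|\le C(\varepsilon^{1/3}+e^{-t/(2\tau)})$. Thus
$$\mathcal E'\le-c\sum_i\pi_i|\bar s_i'|^3+C\big(\varepsilon^{1/3}+e^{-t/(2\tau)}\big).$$
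Integrate over $[0,T+1]$. Since $\operatorname{osc}_{[t,t+1]}s_i\le\int_t^{t+1}|\bar s_i'|+C\ell$, Jensen's inequality gives the following.

**Theorem 2.** *Assume $\tau_w\le\tau_s$, (E), and reversible wiring. For $\varepsilon\le\varepsilon_0$, every $\lambda\in\Lambda$, every initial state allowed by (E), and every $T\ge1$, the spiking network satisfies*
$$\frac1T\int_0^T\sum_i\pi_i\Big(\operatorname*{osc}_{[t,t+1]}s_i\Big)^3dt\le C\Big(\varepsilon^{1/3}+\frac1T\Big).$$
*The constants do not depend on $N$ or on the wiring.*

## 4 Non-Smooth Bursting for Slow Adaptation ($\tau_w>\tau_s$)

From now on $\tau>1$, $I_i=0$ and $g_{ij}=gK_{ij}$, where $K$ is a stochastic matrix. We work near the Hopf boundary equilibrium bifurcation of [11]. In our units it lies at $\lambda=0$, $g=\bar g=\eta/(a\tau)$. Put
$$\mu=ga-\eta/\tau.$$
We take $\mu>0$ small, so that in particular $ga<\eta$. We then take $\lambda>0$ small depending on $\mu$. In this section $c$ and $C$ are independent of $\mu$ and $\lambda$.

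### 4.1 The Bursting Cycle ($I\downarrow I_{rh}$, $g>\bar g$)

Synchronous solutions of (8) satisfy $s'=-s+R$ and $\tau w'=-w+R$, with $H=\lambda+h(gs)-\eta w$. Eliminating $w$ gives

$$H'=k(s)R-\psi(s)+\frac{\lambda-H}\tau, \tag{16}$$

where
$$k(s)=gh'(gs)-\frac\eta\tau,\qquad \psi(s)=gs\,h'(gs)-\frac{h(gs)}\tau=ga\Big(1-\frac1\tau\Big)s+O(s^2).$$
As $\tau>1$, there are constants $b,B,d>0$, with $gd<X$, such that
$$\mu-Cs\le k(s)\le\mu,\qquad bs\le\psi(s)\le Bs\qquad\text{for }0\le s\le d.$$
Assume $\mu\le b/2$. Let $L=1+\eta/(b\tau)$, and follow any solution that starts in
$$Q=\{0\le s\le\lambda/(2B\tau),\quad L\lambda\le\eta w\le3L\lambda\}.$$

*Approach to the switching manifold.* Since $h(gs)\le\eta s$, we have $H<0$ on $Q$. While $H\le0$, the variable $s$ does not increase, and (16) gives $H'\ge\lambda/(2\tau)$. So $H$ crosses zero within time $6L\tau$. Place the origin of time at this crossing.

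*Size of the burst.* Let $(0,t_2)$ be the maximal interval, with $t_2\le1$, on which $H>0$ and $s<d$. Substituting $R=s'+s$ in (16) gives $(H-\mu s)'\le\lambda-bs/2$. With $M(t)=\int_0^ts$, we obtain

$$0\le H\le\mu s+\lambda-\tfrac b2M. \tag{17}$$

Hence $s'\le R\le C\sqrt{\mu s+\lambda}$, so $(\sqrt{\mu s+\lambda})'\le C\mu$. It follows that

$$R+\sqrt H+s\le C(\mu t+\sqrt\lambda)\qquad\text{on }[0,t_2]. \tag{18}$$

In particular $s$ stays below $d$.

*Ignition.* As long as $H$ is increasing, (5) gives $R(t')\le CR(t)$ for $t'\le t$. Hence $s(t)\le s(0)+CtR(t)$. Using also $H\le CR^2$ in (16), we find
$$H'\ge\big(\mu-C(s+t+R)\big)R+\frac\lambda{2\tau}.$$
Put $t_1=c_1\mu$ with $c_1$ small. By (18), $H'\ge\mu R/2+\lambda/(2\tau)$ for $t\le t_1$. So $H$ does keep increasing until $t_1$, and $t_2>t_1$.

On $(0,t_1]$ we now have $(\sqrt H)'\ge c\mu$, whence $R\ge c\mu t$ and $s\ge c\mu t^2$. Since $s'\ge-s$,

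$$\int_0^{t_1}R\,dt\ge c\mu^3,\qquad M(t_1)\ge c\mu^4,\qquad s\ge c\mu^3\ \text{ on }[t_1,t_2]. \tag{19}$$

*Termination.* For $\lambda$ small, (17) and (19) give $\mu M'\ge bM/4$ on $[t_1,t_2]$. If $t_2=1$, then
$$d\ge M(1)\ge c\mu^4e^{b(1-t_1)/(4\mu)},$$
which is false for small $\mu$. Thus $t_2<1$ and $H(t_2)=0$. At points of $[t_1,t_2]$ where $H\le\lambda/2$, equation (16) gives
$$H'\le C\sqrt\lambda-c\mu^3\le-\lambda/(2\tau).$$

*Quiescence.* Suppose that $-\lambda/2\le H\le0$ and $\eta w\ge2L\lambda$. Then
$$\eta s\ge h(gs)=H+\eta w-\lambda\ge2(L-1)\lambda.$$
So $\psi(s)\ge2\lambda/\tau$, and again $H'\le-\lambda/(2\tau)$. After $t_2$ the solution therefore remains quiescent until $\eta w=2L\lambda$, and $H\le-\lambda/2$ from time $t_2+\tau$ until then.

At $t_2$ we have $c\mu^3\le\eta w\le C$. This last stage thus takes time $\tau\log(1/\lambda)+O_\mu(1)$. At its end $s=O_\mu(\lambda^\tau)$, which is below $\lambda/(4B\tau)$ for small $\lambda$.

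Note that $H$ passes through the band $|H|\le\lambda/2$ once in each direction, at speed at least $\lambda/(2\tau)$. In summary:

**Lemma 3.** *Let $\tau>1$, let $\mu>0$ be small, and then let $\lambda>0$ be small. Every synchronous solution starting in $Q$ returns, after time $T=\tau\log(1/\lambda)+O_\mu(1)$, to a point with $\eta w=2L\lambda$ and $s\le\lambda/(4B\tau)$. On the way it fires during a single interval of length less than $1$, on which (18) and (19) hold. For $\nu\le\lambda/2$, it spends time at most $8\tau\nu/\lambda$ in the set $|H|\le\nu$.*

### 4.2 Transverse Contraction

For $z\in\mathbb R^N$ put $|z|_o=\max_iz_i-\min_iz_i$. Suppose that $K$ has a mixing time $t_K$, meaning that

$$|e^{t_K(K-1)}z|_o\le\tfrac12|z|_o\qquad\text{for all }z. \tag{20}$$

Every irreducible $K$ has one, because $e^{K-1}$ is a stochastic matrix with positive entries. For all-to-all coupling, $t_K=\log2$ works for every $N$. Constants may now depend on $t_K$.

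Let $\gamma=(\log2)/t_K$, and define the seminorm
$$[z]=\sup_{t\ge0}e^{\gamma t}|e^{t(K-1)}z|_o.$$
It satisfies $|z|_o\le[z]\le2|z|_o$, $\ [Kz]\le[z]$, and $[e^{t(K-1)}z]\le e^{-\gamma t}[z]$.

The linearization of (8) along a solution from Lemma 3 is

$$\sigma'=-\sigma+R_y(gAK\sigma-\eta\omega),\qquad \tau\omega'=-\omega+R_y(gAK\sigma-\eta\omega). \tag{21}$$

The terms with $R_y$ are absent during quiescence. The coefficient $R_y$ is unbounded, but it is integrable by (5) and Lemma 3. With $u=\sigma-\tau\omega$, the system becomes
$$\sigma'=-\sigma+R_y\Big(\frac\eta\tau\big((K-1)\sigma+u\big)+\Big(gA-\frac\eta\tau\Big)K\sigma\Big),\qquad \tau u'=-u-(\tau-1)\sigma.$$

By (6) and (18), $|gA-\eta/\tau|\le\gamma\eta/(2\tau)$ during the burst when $\mu$ and $\lambda$ are small. The properties of the seminorm then give, almost everywhere,
$$[\sigma]'\le\frac\eta\tau R_y\Big([u]-\frac\gamma2[\sigma]\Big),\qquad [u]'\le[\sigma].$$
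Hence $V=\max\{[\sigma],2[u]/\gamma\}$ satisfies $V'\le2V/\gamma$, however large $R_y$ is. The burst multiplies $V$ by at most $e^{2/\gamma}$.

The quantity $V$ is equivalent to $\|(\sigma,\omega)\|_o=\max\{|\sigma|_o,|\omega|_o\}$. A quiescent interval of length $t$ multiplies the latter by at most $e^{-t/\tau}$. Over the whole cycle the factor is therefore $O_\mu(\lambda)$, and we conclude:

**Lemma 4.** *Assume $\tau>1$ and (20). For $\mu$ small and then $\lambda$ small, solutions of (21) satisfy $\|(\sigma,\omega)(T)\|_o\le\frac12\|(\sigma,\omega)(0)\|_o$ over every cycle $[0,T]$ of Lemma 3.*

## 5 Bursting Demonstrated in the Full Network

We now transfer the cycle to the spiking network. Fix $\mu$ and $\lambda$ as in Lemmas 3 and 4. Constants $C$ may now depend on them. Let $z=(\bar s,\bar w)$ be the averaged network variables, and let $f$ be the right side of (8). By (9), $z'=f(z)+O(\varepsilon^{1/3})$ in the maximum norm.

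For small $\alpha>0$ define
$$U=\{z\ge0:\ (\bar s_1,\bar w_1)\in Q,\quad\|z\|_o\le3\alpha\},$$
and assume $\varepsilon^{1/3}\le\alpha^2$. Suppose that $z\in U$ at some time, which we call $0$. Let $z^\circ$ be a synchronous solution starting from $(\bar s_1,\bar w_1)(0)$. Let $T$ be its return time and $H^\circ(t)$ its value of $H$.

By (7), the difference $\Delta=z-z^\circ$ satisfies
$$\|\Delta'\|_\infty\le C\big(1+|H^\circ|^{-1/2}\big)\|\Delta\|_\infty+C\alpha^2.$$
The coefficient involves only the reference solution, and Lemma 3 bounds its integral. Gronwall's inequality gives $\|\Delta\|_\infty\le C\alpha$ on $[0,T]$. In particular all $x_i<X$ there.

Consider the remainder $f(z)-f(z^\circ)-Df(z^\circ)\Delta$. Its norm is at most $C\alpha|H^\circ|^{-1/2}$. By Lemma 3, its integral over the set $|H^\circ|\le\nu$ is at most $C\alpha\sqrt\nu$. On the complement it is $o(\alpha)$ for each fixed $\nu$, because $\nabla R$ is uniformly continuous on compact sets away from the switching manifold. Its integral over $[0,T]$ is therefore $o(\alpha)$. These estimates are made one neuron at a time, so they are uniform in $N$, in $K$, and in the starting point.

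A second use of Gronwall's inequality shows that $\Delta$ is within $o(\alpha)$ of the solution of (21) with the same initial value. By Lemma 4,
$$\|z(T)\|_o\le\tfrac32\alpha+o(\alpha)\le3\alpha.$$
By Lemma 3 and the bound on $\Delta$, we also have $(\bar s_1,\bar w_1)(T)\in Q$. Thus $z(T)\in U$, and the argument repeats indefinitely.

It remains to count spikes. During ignition, Lemma 1, (7) and (19) give $\rho_i\ge c\mu^3-C\sqrt\alpha$, which is at least $c\mu^3/2$ for small $\alpha$. During the part of quiescence where $H^\circ\le-\lambda/2$, we have $R(x_i,y_i+\delta)=0$, so Lemma 1 allows at most one spike. All the choices above are locally uniform in $(g,\lambda)$. We have proved the following.

**Theorem 3.** *Let $\tau_w>\tau_s$ and fix $t_K$. There is $\mu_0>0$ such that, whenever $0<\mu=a(g-\bar g)<\mu_0$ and $0<\lambda<\lambda_0(\mu)$, there are $\alpha,\varepsilon_0>0$ with the following property. Take any $N$, any stochastic matrix $K$ satisfying (20), weights $g_{ij}=gK_{ij}$, currents $I_i=0$, and $\varepsilon<\varepsilon_0$. Start the spiking network with arbitrary voltages in $[v_{reset},v_{peak})$ and*
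$$0\le s_i(0)\le\alpha,\qquad |w_i(0)-2L\lambda/\eta|\le\alpha.$$
*Then $[0,\infty)$ splits into consecutive cycles of length $\tau\log(1/\lambda)+O_\mu(1)$. In every cycle:*

1. *there is an interval of length less than $1$ in which every neuron fires at least $c\mu^3/\varepsilon$ spikes;*
2. *there is an interval of length $\tau\log(1/\lambda)-O_\mu(1)$ in which every neuron fires at most once;*
3. *every $s_i$ oscillates by at least $c\mu^3$.*

*The numbers $\lambda_0$, $\alpha$ and $\varepsilon_0$ can be chosen locally uniformly in the parameters.*

These bursting networks satisfy (E). By (6), we may fix $X$ and $Y_0>0$ at the outset so small that $A\ge a/2$ for $x\le X$ and $y\le Y_0$. Put $S=aX/\eta$ and $Y=\min\{Y_0,(\eta-ga)S\}$. Then $gS<X$ and $R(gS,Y-\eta S)=0$. The data $s_i=0$, $w_i=2L\lambda/\eta$ are allowed by (E) for small $\lambda$, and the same data produce bursting for an interval of currents. So $\tau_w\le\tau_s$ is the only hypothesis of Theorem 1 that fails.

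Fix the neuron model, $\eta$, $\tau$ and a stochastic matrix $K$, and take $I_i=0$ and $g_{ij}=gK_{ij}$. Say that this network *can burst robustly* if there are $g$, a nondegenerate interval $\Lambda$, initial data satisfying (E), and $c>0$, such that
$$\limsup_{t\to\infty}s_i-\liminf_{t\to\infty}s_i\ge c$$
for some neuron $i$, all $\lambda\in\Lambda$ and all small $\varepsilon$. Theorems 1 and 3 give the threshold.

**Corollary 4.** *For every neuron model of Section 2.1, every $\eta>0$ and every irreducible stochastic matrix $K$, the network can burst robustly if and only if $\tau_w>\tau_s$.*

For reversible $K$, Theorem 2 says more. If $\tau_w\le\tau_s$, no choice of current and initial state allowed by (E) yields population bursts whose amplitude and frequency stay bounded below as $\varepsilon\to0$.

## 6 Discussion

The codimension 3 point of [11] reflects a global property of the network. On one side of $\tau_w=\tau_s$, the coefficient $1-\tau$ in (11) gives an order and, for reversible wiring, an energy. On the other side, the same coefficient makes $\psi$ positive in (16), which ends each burst. The threshold does not depend on the neuron model, the adaptation strength or the wiring. Theorem 3 also confirms, near $\bar g$ and for the spiking network, two numerical observations of [11]. As the current decreases to rheobase, with $\varepsilon$ taken to zero first, the burst amplitude stays positive and the cycle length diverges. The divergence is logarithmic.

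Several ingredients have precedents. The reduction of slowly coupled neurons to rate equations is due to Ermentrout [6], and slow passage through the firing threshold was studied by Ermentrout and Kopell [7]. Convergence for all but countably many members of an ordered family is an idea of Hirsch [8]. His theorem, and its singularly perturbed version in [18], require strong monotonicity, which fails here during quiescence. Nonstandard orders were used to absorb fast negative feedback by Smith and Thieme [14]. The time rescaling in (13) is in the spirit of Bénilan and Crandall [3]. The energy in Section 3.3 extends those of Cohen and Grossberg [5] and Hopfield [9] to adapting neurons with conductance based synapses. The inequality for $P_i$ is a counterclockwise property in the sense of Angeli [1].

Later work on adapting networks has mostly concerned reduced models. Simpson [13] analyzed a planar boundary equilibrium bifurcation with a square root singularity. Chen and Campbell [4] and Pietras, Clusella and Montbrió [12] derived low-dimensional equations for infinite all-to-all populations. Beiran and Ostojic [2] compared adaptation with synaptic filtering in rate networks. We know of no earlier proof of the threshold for a spiking network.

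Some questions remain. All of our results need $\varepsilon$ small, and none covers subthreshold adaptation, noise or shunting conductances. We do not claim that the exponents of $\varepsilon$ are optimal, or that the bursts in Theorem 3 are exactly periodic. Finally, for non-reversible wiring with $\tau_w\le\tau_s$, Theorem 1 does not exclude bursting on a set of currents whose measure vanishes with $\varepsilon$.
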